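# The parametric complexity of algebraic model classes with a given dimension and degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the normalized maximum likelihood (NML) distribution of a class of i.i.d. sources on a finite alphabet, assuming only that the class lies in an algebraic variety of dimension \(d\) and degree \(\delta\). This covers every polynomial parametrization, including mixtures and other models with hidden variables. We prove that for every sample size \(n\) the parametric complexity is at most \(\frac d2\log(1+4n/d)+\log\delta+d\log 10\). The bound needs no regularity conditions and does not depend on the alphabet size. For \(n>d\), it is the best possible bound in terms of \(n\), \(d\) and \(\delta\), up to an additive \(O(d)\). We also prove a finite-sample bound of order \(d+\log\delta\) for the maximized log-likelihood ratio. Hence, if the source belongs to the class, the maximum likelihood estimate has squared Hellinger error \(O((d+\log\delta)/n)\), with no factor \(\log n\). The proofs use a mixture over the complex points of the variety.

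## 1. Introduction

The minimum description length principle compares model classes through the code lengths that they give to the data [1]. The code with the smallest worst-case regret is defined by the normalized maximum likelihood (NML) distribution [2]. Its regret is the parametric complexity \(\log C(\mathcal M,n)\) of the class \(\mathcal M\), where \(n\) is the sample size.

For the multinomial class this quantity is well understood [3, 4]. Luosto, Kontkanen and Luosto [5], motivated by clustering, isolated the part \(C_1(k,n)\) of the normalizing sum in which all \(k\) maximum likelihood (ML) parameters are positive. They also asked for which \(k\) it is largest. We ask how large the normalizing sum of a general class with \(d\) parameters can be, and find that \(C_1(d+1,n)\) is the natural unit for the answer.

Rissanen's formula [6] gives \(\log C(\mathcal M,n)=\frac d2\log n+O(1)\) for a fixed regular class. It does not say how large \(n\) must be. Its hypotheses also fail in clustering with hidden labels, where the Fisher information degenerates when clusters merge or vanish. Such classes are, however, algebraic. If \(\mathcal M\) is a class of i.i.d. sources on a finite alphabet and lies in a variety of dimension \(d\) and degree \(\delta\), we prove for all \(n\) that

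\[
\log C(\mathcal M,n)\le \frac d2\log\Big(1+\frac{4n}d\Big)+\log\delta+d\log 10. \tag{1}
\]

We also prove that for a sample \(c\) of size \(n\) from any i.i.d. source \(q\), with probability at least \(1-e^{-t}\),

\[
\log\frac{P(c;p)}{P(c;q)}+\frac n4\,h^2(p,q)\le 18d+2\log\delta+2t\qquad\text{for all }p\in\mathcal M, \tag{2}
\]

where \(h\) is the Hellinger distance.

The closest bounds known to us are the following. Counting types, or more generally using the Hilbert function and [7], gives \(C(\mathcal M,n)\le\delta\binom{n+d}{d}\). The logarithm of this has twice the leading term of (1). The covering bounds for varieties in [8] depend on the ambient dimension, here the alphabet size. Crofton's formula, as used in [9], bounds the Fisher information volume by means of the degree, but that volume only describes the limit \(n\to\infty\).

Likelihood ratios in singular classes are treated asymptotically, for a fixed source, in [10, 11]. The finite-sample theory of [12] gives a factor \(\log n\) unless local bracketing numbers are controlled. This has been done for location mixtures in [13], with constants depending on the source. The general bounds for ρ-estimators [14] also contain a logarithmic factor. For the full multinomial class, a likelihood ratio bound with better constants than (2) is in [15].

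Section 2 contains the definitions, and Section 3 two applications. We prove (1) in Section 4 and its sharpness in Section 5. There we also show that no exponential family on a finite alphabet has a smaller parametric complexity than the multinomial class of the same dimension. Section 6 proves (2), and Section 7 discusses what remains open.

## 2. The NML of an algebraic model class

Let \(\Delta_k\) be the set of probability vectors on \(\{1,\dots,k\}\). A model class is a nonempty set \(\mathcal M\subset\Delta_k\). For \(c\in\{1,\dots,k\}^n\), write \(P(c;p)=\prod_{j=1}^n p_{c_j}\). The NML distribution gives \(c\) the probability \(\sup_{p\in\mathcal M}P(c;p)/C(\mathcal M,n)\), where

\[
C(\mathcal M,n)=\sum_{c}\ \sup_{p\in\mathcal M}P(c;p).
\]

As in [5], we put \(C_0(k,n)=C(\Delta_k,n)\) and

\[
C_1(k,n)=\frac{n!}{n^n}\sum_{\substack{m_1+\dots+m_k=n\\ m_1,\dots,m_k\ge1}}\ \prod_{i=1}^k\frac{m_i^{m_i}}{m_i!}. \tag{3}
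\]

Logarithms are natural. For nonnegative vectors, \(h^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\).

The simplex \(\Delta_k\) lies in the complex affine space

\[
A=\{z\in\mathbb C^k\mid z_1+\dots+z_k=1\}.
\]

The degree of an irreducible variety in \(A\) is the number of points in which it meets a generic affine subspace of complementary dimension. Let \(d,\delta\ge1\) be integers. We say that \(\mathcal M\) has *type* \((d,\delta)\) if it is contained in a union of irreducible varieties in \(A\) whose dimensions are at most \(d\) and whose degrees sum to at most \(\delta\).

For example, suppose that \(p_i=f_i/(f_1+\dots+f_k)\), where the \(f_i\) are polynomials of degree at most \(D\ge1\) in \(m\ge1\) parameters. The parameters may range over any set on which this defines distributions. Then the class has type \((m,D^m)\).

Indeed, the closure of the image of the complex parameter space is irreducible, of some dimension \(d'\le m\). The map remains dominant on a generic \(d'\)-dimensional affine subspace. The points of a generic linear section of the image therefore lift to isolated solutions of \(d'\) equations of degree at most \(D\). By Bézout's theorem there are at most \(D^{d'}\) of these.

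## 3. Example applications of the two bounds

### 3.1. A smooth alternative to the histogram

Suppose that data in \([0,1]\) is recorded to precision \(1/k\) and modelled with all the nonnegative densities of the form \(1+\sum_{j=1}^d\theta_j\cos(\pi jx)\). The cell probabilities are affine functions of \(\theta\), so the class has type \((d,1)\). By (1), its parametric complexity is at most \(\frac d2\log(1+4n/d)+d\log10\) at every precision, although the densities may vanish. The same holds for any \(d\)-dimensional affine family of densities, such as splines with fixed knots.

### 3.2. Clustering with hidden labels

Let each observation have \(J\) attributes with \(L\ge2\) values, so that \(k=L^J\). The class \(\mathcal L_K\) with \(K\) clusters consists of the distributions

\[
p(x_1,\dots,x_J)=\sum_{\kappa=1}^K\pi_\kappa\prod_{j=1}^J\theta_{\kappa j}(x_j),
\]

where \(\pi\) and the \(\theta_{\kappa j}\) are probability vectors. It has type \((m_K,(J+1)^{m_K})\), where \(m_K=K-1+KJ(L-1)\). Put

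\[
\operatorname{pen}(K)=2m_K\big(9+\log(J+1)\big)+2K.
\]

Let \((\hat K,\hat p)\) maximize \(\log P(c;p)-\operatorname{pen}(K)\) over all \(K\ge1\) and \(p\in\mathcal L_K\). The penalty does not depend on \(n\), and no upper limit is placed on \(K\).

Assume that the source \(q\) belongs to \(\mathcal L_{K_0}\). Apply (2) to each \(\mathcal L_K\) with \(t+K\) in place of \(t\). With probability at least \(1-e^{-t}\), the left-hand side of (2) at \(\hat p\) is at most \(\operatorname{pen}(\hat K)+2t\). By the choice of \(\hat p\), its first term is at least \(\operatorname{pen}(\hat K)-\operatorname{pen}(K_0)\). Thus

\[
h^2(\hat p,q)\le\frac{4\operatorname{pen}(K_0)+8t}{n}.
\]

This holds for every \(n\), however small or close to each other the clusters are.

## 4. An upper bound for the normalizing sum

The likelihood is a polynomial, so its value at a point of the class is at most an average of its modulus over nearby complex points of the variety. We show that a single measure dominates all these averages, and that the degree bounds its mass.

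**Theorem 1.** *If \(\mathcal M\subset\Delta_k\) has type \((d,\delta)\), then for all \(n\ge1\)*

\[
C(\mathcal M,n)\le\delta\,10^d\Big(1+\frac{4n}{d}\Big)^{d/2}.
\]

The normalizing sum is subadditive under unions, and it equals 1 for a single distribution. The bound is increasing in \(d\). We may thus assume that \(\mathcal M\) lies in one irreducible variety \(X\subset A\), of dimension \(d\ge1\) and degree \(\delta\).

We use standard pluripotential theory, due to Lelong, Bedford and Taylor, and Demailly; see [16, Chapters I and III]. A continuous function is plurisubharmonic (psh) if it is subharmonic on complex lines. The logarithm of a complex norm is psh, with a pole at zero. A convex nondecreasing function of a psh function is psh. A continuous function that is psh outside finitely many hyperplanes is psh.

For a continuous psh function \(u\) on an open subset of \(A\), let

\[
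\mu_u=[X]\wedge(dd^cu)^d,\qquad dd^c=\tfrac{i}{\pi}\partial\bar\partial,
\]

be its Monge–Ampère measure on \(X\). This is a locally finite positive measure, also when \(X\) is singular. We need four facts, in which \(u\), \(v\) and \(\phi\) are continuous and psh.

* **(F1)** The measure \(\mu_u\) is determined locally by \(u\), and adding a constant to \(u\) does not change it. Moreover, \(\mu_{\gamma u}=\gamma^d\mu_u\) for \(\gamma>0\), and \(\mu_{u+v}\ge\mu_u\).
* **(F2)** If \(u\ge v\) on \(A\), with equality outside a compact set \(E\), then \(\int_E\phi\,d\mu_u\ge\int_E\phi\,d\mu_v\). Indeed, integration by parts turns the difference into \(\sum_{j=0}^{d-1}\int(u-v)\,[X]\wedge dd^c\phi\wedge(dd^cu)^j\wedge(dd^cv)^{d-1-j}\).
* **(F3)** For \(u_0=\frac12\log(1+\|z\|_2^2)\), the total mass of \(\mu_{u_0}\) is \(\delta\).
* **(F4)** Let \(N\) be a complex norm, \(p\in X\), \(\psi(z)=\log N(z-p)\) and \(R\in\mathbb R\). Then \(\mu_{\max\{\psi,-R\}}\) gives mass at least 1 to \(\{\psi\le-R\}\). This mass is at least the Lelong number of \([X]\) at \(p\), which for every norm equals the multiplicity of \(X\) at \(p\).

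**Lemma 1.** *a) If \(u\) is continuous and psh on \(A\), and \(u\le\gamma u_0+O(1)\) with \(\gamma>0\), then \(\mu_u(X)\le\gamma^d\delta\).*

*b) Let \(N\) be a complex norm, \(p\in X\) and \(u(z)=N(z-p)^2\). For every \(s>0\) and every continuous psh function \(\phi\ge0\) on \(A\),*

\[
(2s)^d\phi(p)\le\int_{\{u<s\}}\phi\,d\mu_u .
\]

**Proof.** a) Let \(\gamma'>\gamma\). The function \(\max\{u+R,\gamma'u_0\}\) equals \(\gamma'u_0\) outside a compact set. By (F3), and (F2) with \(\phi=\pm1\), its measure has total mass \(\gamma'^d\delta\). On any given ball the function equals \(u+R\) when \(R\) is large. The claim follows.

b) It suffices to prove the inequality for closed balls, and by rescaling \(N\) we may take \(s=1\). Let \(\psi\) be as in (F4). Put \(\chi(x)=(e^{2x}-1)/2\) for \(x\le0\) and \(\chi(x)=x\) for \(x\ge0\), and let \(w=\chi(\psi)\). Both \(\chi(x)\) and \(e^{2x}/2-\chi(x)\) are convex and nondecreasing. Hence \(w\) and \(u/2-w\) are psh, and \(\mu_u\ge2^d\mu_w\).

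For \(R\ge1\) we have \(w\ge\max\{\psi,-R\}\), with equality outside \(\{u\le1\}\). By (F2) and (F4),

\[
\int_{\{u\le1\}}\phi\,d\mu_w\ge\min_{\{\psi\le-R\}}\phi .
\]

The right-hand side tends to \(\phi(p)\) as \(R\to\infty\). □

Next we choose norms whose balls behave like complex Hellinger balls. For \(p\in\Delta_k\) and \(r>0\), define

\[
N_{p,r}(v)^2=\min\Big\{\sum_{i=1}^k\frac{|v_i|^2}{b_i}\ \Big|\ b_i\ge p_i\text{ for all }i,\ \sum_{i=1}^k b_i=1+r\Big\}, \tag{4}
\]

where \(0/0=0\) and \(x/0=\infty\) for \(x>0\). The sum is jointly convex and lower semicontinuous in \((v,b)\). So the minimum is attained, and \(N_{p,r}\) is a complex norm on \(\mathbb C^k\). It is a variant of the usual interpolation norm between \(\ell_1\) and a weighted \(\ell_2\).

For \(z\in A\), write \(|z|=(|z_1|,\dots,|z_k|)\) and

\[
g(z)=\|z\|_1-1=\sum_{i}\big(|z_i|-\operatorname{Re}z_i\big)\ge0,\qquad \omega=\mu_g .
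\]

**Lemma 2.** *Let \(N=N_{p,r}\) and \(U=\{z\in A\mid N(z-p)^2<4r\}\).*

*a) For all \(z\in A\), it holds that \(g(z)\le2r+N(z-p)^2/2\).*

*b) For \(z\in U\), it holds that \(h^2(|z|,p)\le12r\).*

*c) The function \(12\|z\|_1-N(z-p)^2\) is psh on \(U\).*

**Proof.** Let \(v=z-p\), and let \(b\) be a minimizer in (4). If \(b_i=0\), then \(p_i=v_i=z_i=0\), and we omit such indices from the estimates.

a) We have

\[
|z_i|\le(b_i-p_i)+|b_i+v_i|\le(b_i-p_i)+b_i+\operatorname{Re}v_i+\frac{|v_i|^2}{2b_i}.
\]

Summing over \(i\) and using \(\sum_iv_i=0\) gives the claim.

For the other two parts, we show that if \(z\in U\), every minimizer satisfies

\[
|v_j|<2b_j,\quad\text{and hence}\quad|z_j|<3b_j,\qquad\text{whenever }b_j>0. \tag{5}
\]

Suppose that \(|v_j|\ge2b_j>0\). If \(b_i>p_i\), moving a little mass from \(b_i\) to \(b_j\) cannot decrease the sum in (4). Thus \(|v_i|/b_i\ge|v_j|/b_j\ge2\). It follows that \(N(v)^2\ge4\sum_{b_i>p_i}b_i\ge4r\), a contradiction.

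b) The term \((\sqrt{|z_i|}-\sqrt{p_i})^2\) is at most \(\min\{|v_i|,|v_i|^2/p_i\}\). If \(b_i\le2p_i\), this is at most \(2|v_i|^2/b_i\). Otherwise, by (5), it is at most \(2b_i\le4(b_i-p_i)\). The sum is at most \(8r+4r\).

c) By continuity, it suffices to work near a point \(z^0\in U\) with no zero coordinate. Every minimizer for \(z^0\) is positive and satisfies (5). The set of pairs \((z,b)\) in which \(b\) is a minimizer for \(z\) is closed, and \(b\) ranges over a compact set. So \(z^0\) has a neighbourhood \(W\) with the following property: \(|z_i|<3b_i\) for all \(i\), whenever \(z\in W\) and \(b\) is a minimizer for some point of \(W\).

On \(W\), our function is the supremum over these \(b\) of

\[
\sum_i\Big(12|z_i|-\frac{|z_i-p_i|^2}{b_i}\Big).
\]

The \(i\)th term has Laplacian \(12/|z_i|-4/b_i>0\) in \(z_i\). A continuous supremum of psh functions is psh. □

We now obtain a mean value inequality whose measure does not depend on the centre.

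**Lemma 3.** *Let \(p\in X\cap\Delta_k\) and \(s>0\), and let \(\phi\ge0\) be continuous and psh on \(A\). Then*

\[
\phi(p)\le\Big(\frac6s\Big)^d\int_{\{g<s,\ h^2(|z|,p)\le3s\}}\phi\,d\omega .
\]

**Proof.** Take \(r=s/4\) in Lemma 2, and let \(u(z)=N(z-p)^2\). By parts a) and b), the set \(U=\{u<s\}\) is contained in the stated domain. By part c) and (F1), \(\mu_u\le12^d\omega\) on \(U\). Now apply Lemma 1b). □

**Lemma 4.** *For \(s>0\), it holds that \(\omega\{g<s\}\le\delta\,(2s+s^2)^{d/2}\).*

**Proof.** The function \(V(z)=\operatorname{arcosh}\|z\|_1\) is psh on \(A\). It is the extremal function of the simplex, known from the work of Lundin and Baran [17]. We recall the argument. Write \(z_j=(x_j+iy_j)^2\) with real vectors \(x\) and \(y\). On \(A\) we have \(x\perp y\) and \(\|x\|_2^2-\|y\|_2^2=1\), so that \(V=2\log(\|x\|_2+\|y\|_2)\). Here \(\|x\|_2+\|y\|_2\) is the sum of the singular values of the matrix \((x\ y)\), and that sum is a complex norm of \(x+iy\). Outside the coordinate hyperplanes the square roots are locally holomorphic. So \(V\) is psh there, and by continuity everywhere.

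Let \(x_0=\operatorname{arcosh}(1+s)\). Let \(\chi\) equal \(\cosh\) on \([0,x_0]\), and continue it along its tangent line beyond \(x_0\). Then \(\chi(V)\) is psh and equals \(1+g\) on \(\{g<s\}\). It is at most \((\sinh x_0)\,u_0+O(1)\), and \(\sinh x_0=\sqrt{2s+s^2}\). Lemma 1a) gives the claim. □

**Proof of Theorem 1.** For each sequence \(c\), the function \(\phi_c(z)=\prod_j|z_{c_j}|\) is psh. Lemma 3 yields

\[
\sup_{p\in\mathcal M}P(c;p)\le\Big(\frac6s\Big)^d\int_{\{g<s\}}\phi_c\,d\omega . \tag{6}
\]

We have \(\sum_c\phi_c(z)=\|z\|_1^n\). Summing (6) and using Lemma 4, we get

\[
C(\mathcal M,n)\le\Big(\frac6s\Big)^d(1+s)^n\,\delta\,(2s+s^2)^{d/2}
=\delta\,6^d(1+s)^n\Big(1+\frac2s\Big)^{d/2}.
\]

Take \(s=d/(2n)\). Then \((1+s)^n\le e^{d/2}\), and \(6\sqrt e<10\). □

## 5. Extreme values of \(C(\mathcal M,n)\) with a fixed dimension

Let \(S(d,\delta,n)\) be the supremum of \(C(\mathcal M,n)\) over all finite alphabets and all classes of type \((d,\delta)\).

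By a \(d\)-dimensional exponential family we mean a class of the form \(p_i(\theta)\propto w_ie^{\langle a_i,\theta\rangle}\), \(\theta\in\mathbb R^d\). Here the weights \(w_i\) are positive, and the points \(a_1,\dots,a_k\) affinely span \(\mathbb R^d\).

**Theorem 2.** *For all \(d,\delta\ge1\) and \(n\ge d+1\),*

\[
\delta\,C_1(d+1,n)\le S(d,\delta,n)\le86^d\,\delta\,C_1(d+1,n).
\]

*The lower bound holds even if the supremum is restricted to exponential families. Moreover, with an absolute implied constant,*

\[
\log S(d,\delta,n)=\frac d2\log\frac nd+\log\delta+O(d).
\]

**Proof.** For the lower bound we use a standard toric degeneration [18]. Let \(R>1\) and \(w_i=R^{-i(i-1)/2}\). Let \(\mathcal M_R\) consist of the distributions proportional to

\[
(w_0,\ w_1x,\ \dots,\ w_\delta x^\delta,\ y_2,\ \dots,\ y_d),\qquad x,y_2,\dots,y_d>0.
\]

This is an exponential family. It lies in a cone over the rational normal curve of degree \(\delta\), so it has type \((d,\delta)\).

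Fix \(j\in\{0,\dots,\delta-1\}\) and put \(x=R^j\xi\). Then \(w_ix^i=R^{ij-i(i-1)/2}\xi^i\), and the exponent of \(R\) is largest exactly at \(i=j\) and \(i=j+1\). Let \(I_j\) consist of these two outcomes and the last \(d-1\) outcomes. By choosing \(\xi\) and the \(y_l\), we obtain every positive distribution on \(I_j\) as a limit of elements of \(\mathcal M_R\) when \(R\to\infty\).

The sequences whose set of outcomes is exactly \(I_j\) therefore contribute \(C_1(d+1,n)\) in the limit. These \(\delta\) sets of sequences are disjoint, which proves the lower bound.

For the upper bound, we estimate (3) with \(k=d+1\). The sum has \(\binom{n-1}{d}\ge(n/k)^d\) terms. We use \(n!\ge\sqrt{2\pi n}\,(n/e)^n\), \(m!\le e\sqrt m\,(m/e)^m\) and \(\prod_im_i\le(n/k)^k\). These give

\[
C_1(d+1,n)\ge\sqrt{2\pi k}\,e^{-k}\Big(\frac nk\Big)^{d/2}\ge e^{-d}\Big(\frac n{d+1}\Big)^{d/2}.
\]

Since \(1+4n/d\le10n/(d+1)\), Theorem 1 gives

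\[
S(d,\delta,n)\le\delta\,(10\sqrt{10})^d\Big(\frac n{d+1}\Big)^{d/2}.
\]

Both remaining claims follow, because \(10\sqrt{10}\,e<86\). □

At the other extreme, the minimum over exponential families can be found exactly. For spin models, the computations in [19] had suggested that the multinomial classes are the simplest ones.

**Theorem 3.** *Let \(\mathcal M\) be a \(d\)-dimensional exponential family on a finite alphabet, and let \(n\ge1\). Then \(C(\mathcal M,n)\ge C_0(d+1,n)\). The sequences whose likelihood is maximized at some \(\theta\in\mathbb R^d\) contribute at least \(C_1(d+1,n)\) to this sum. Both bounds are equalities for the multinomial family on \(d+1\) outcomes.*

**Proof.** Choose faces \(F_0\subset F_1\subset\dots\subset F_d\) of the convex hull of the \(a_i\), with \(\dim F_j=j\). Give the outcome \(i\) the label \(\min\{j\mid a_i\in F_j\}\). Take \(F_0\) as the origin, and choose the \(j\)th basis vector from \(F_j\setminus F_{j-1}\). A point with label \(j\ge1\) then has a positive \(j\)th coordinate, and its later coordinates vanish.

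Let \(Z_j(\theta)\) be the sum of \(w_ie^{\langle a_i,\theta\rangle}\) over the outcomes with label \(j\). Then \(Z_0\) is constant. For \(j\ge1\), the function \(Z_j\) depends only on \(\theta_1,\dots,\theta_j\), and it increases from 0 to \(\infty\) in \(\theta_j\). Choosing \(\theta_1,\dots,\theta_d\) in turn, we can give the labels any positive distribution.

Now group the sequences \(c\) by their label sequences. In each group, the sum of the suprema is at least the supremum of the sum. The latter is the multinomial maximum likelihood of the label sequence. This proves the first bound.

If all labels occur in \(c\), the points \(a_{c_j}\) affinely span \(\mathbb R^d\). Their mean is then interior to \(F_d\), so the likelihood attains its maximum in \(\mathbb R^d\). These groups give the second bound. The equalities follow from the definitions. □

## 6. A bound for the maximized likelihood ratio

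We now localize the argument of Section 4 around the source. Taking the square root of the likelihood ratio is classical [12, 20], as is mixing supermartingales [21].

**Theorem 4.** *Let \(\mathcal M\subset\Delta_k\) have type \((d,\delta)\). Let \(c_1,c_2,\dots\) be independent with any common distribution \(q\in\Delta_k\), and write \(c^n=(c_1,\dots,c_n)\). For every \(n_0\ge1\) and \(t>0\), with probability at least \(1-e^{-t}\),*

\[
\log\frac{P(c^n;p)}{P(c^n;q)}+\frac n4\,h^2(p,q)\le18d+2\log\delta+2t
\]

*for all \(p\in\mathcal M\) and all \(n\) with \(n_0\le n\le2n_0\). On this event, if \(q\in\mathcal M\), every ML estimate \(\hat p\in\mathcal M\) satisfies*

\[
h^2(\hat p,q)\le\frac{72d+8\log\delta+8t}{n}.
\]

As before, let \(X\) be irreducible, of dimension \(d\ge1\) and degree \(\delta\). For \(z\in A\), put \(H(z)=h^2(|z|,q)\) and \(G=g+H\).

**Lemma 5.** *For \(r>0\), it holds that \(\omega\{G<r\}\le\delta\,(18r)^d\). Consequently, for \(\beta>0\),*

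\[
\int e^{-\beta G}\,d\omega\le\delta\,d!\,(18/\beta)^d .
\]

**Proof.** Let \(u(z)=N_{q,r}(z-q)^2\), and suppose that \(G(z)<r\). Put \(\eta_i=\big|\sqrt{|z_i|}-\sqrt{q_i}\big|\). Since \(\sum_i\eta_i^2<r\), the minimum defining \(u(z)\) admits a positive vector \(b\) with \(b_i\ge q_i+\eta_i^2\). Now

\[
|z_i-q_i|^2=(|z_i|-q_i)^2+2q_i(|z_i|-\operatorname{Re}z_i),
\]

and \((|z_i|-q_i)^2\le\eta_i^2(\eta_i+2\sqrt{q_i})^2\le5\eta_i^2b_i\). Hence \(u(z)\le5H(z)+2g(z)<5r\).

Let \(w_0=9r\log(u/(5r))\). On the set \(\{u=5er\}\), Lemma 2a) gives \(g\le(2+5e/2)r<9r=w_0\). Define \(w=\max\{g,w_0\}\) on \(\{u\le5er\}\), and \(w=w_0\) elsewhere. This function is continuous and psh, and \(w\le18r\,u_0+O(1)\). It equals \(g\) on \(\{u<5r\}\), where \(w_0<0\). Lemma 1a) proves the first claim.

The second follows from \(\int e^{-\beta G}d\omega=\int_0^\infty\beta e^{-\beta r}\,\omega\{G<r\}\,dr\). □

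**Proof of Theorem 4.** Define

\[
\phi_n(z)=\prod_{j=1}^n\sqrt{|z_{c_j}|/q_{c_j}},\qquad M_n(z)=\phi_n(z)\,e^{n(H(z)-g(z))/2}.
\]

Each factor of \(\phi_n(z)\) has expectation

\[
\sum_i\sqrt{|z_i|q_i}=1+\frac{g(z)-H(z)}2\le e^{(g(z)-H(z))/2}.
\]

So \(M_n(z)\) is a nonnegative supermartingale with \(M_0(z)=1\).

For \(p\in\Delta_k\), let \(W_n(p)=\phi_n(p)\,e^{nh^2(p,q)/8}\). The left-hand side in the theorem is \(2\log W_n(p)\).

Let \(p\in X\cap\Delta_k\). The function \(\phi_n\) is psh, so Lemma 3 applies to it. On the domain of integration in that lemma we have \(g<s\) and \(h^2(p,q)\le2H+6s\). There, for \(n_0\le n\le2n_0\),

\[
\phi_n(z)\,e^{nh^2(p,q)/8}
\le M_n(z)\,e^{n(3g+3s-G)/4}
\le M_n(z)\,e^{3n_0s-n_0G/4}.
\]

Thus, for all these \(p\) and \(n\),

\[
W_n(p)\le Y_n:=\Big(\frac6s\Big)^de^{3n_0s}\int M_n\,e^{-n_0G/4}\,d\omega .
\]

Take \(s=d/(3n_0)\). Then \((Y_n)_{n\ge0}\) is a nonnegative supermartingale, and Lemma 5 gives

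\[
Y_0\le\Big(\frac{18n_0}{d}\Big)^de^d\,\delta\,d!\,\Big(\frac{72}{n_0}\Big)^d\le\delta\,(1296e)^d\le\delta e^{9d}.
\]

By Ville's maximal inequality, the probability that \(W_n(p)>y\) for some such \(p\) and \(n\) is at most \(\delta e^{9d}/y\).

For a general class of type \((d,\delta)\), we add these bounds over the irreducible components. A component consisting of one distribution \(p\) contributes at most \(1/y\), because \(W_n(p)\le M_n(p)\). The total is again at most \(\delta e^{9d}/y\), and \(y=\delta e^{9d+t}\) proves the first claim. The second follows because \(P(c^n;\hat p)\ge P(c^n;q)\). □

Applying the theorem with \(n_0=2^j\) and with \(t+\log((j+1)(j+2))\) in place of \(t\), for \(j=0,1,\dots\), gives a bound for all \(n\) simultaneously. Its right-hand side has the additional term \(4\log(2+\log_2n)\).

## 7. Discussion

Inequality (6) also defines a code. After normalization, its right-hand side is a Bayes mixture of the i.i.d. sources \(|z|/\|z\|_1\), where \(z\) runs over complex points of \(X\) near the simplex. Its worst-case regret satisfies (1). The sources in the mixture generally lie slightly outside the model class. We make no claim that the mixture, or the ML estimate, can be computed efficiently.

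The degree gives the right bound in the worst case, but it can overestimate the complexity of a particular class. For example, the class of \(d\) independent binary attributes has degree \(d!\), while its normalizing sum is only \(C_0(2,n)^d\).

Finally, Theorem 2 leaves a gap of a constant factor per dimension. The union of \(\delta\) multinomial classes on disjoint sets of \(d+1\) outcomes shows that \(S(d,\delta,n)\ge\delta\,C_0(d+1,n)\). We do not know whether equality always holds.

## References

[1] P. Grünwald, *The Minimum Description Length Principle*, MIT Press, 2007.

[2] Yu. M. Shtarkov, Universal sequential coding of single messages, *Probl. Inf. Transm.* 23 (1987).

[3] P. Kontkanen, P. Myllymäki, A linear-time algorithm for computing the multinomial stochastic complexity, *Inform. Process. Lett.* 103 (2007).

[4] W. Szpankowski, M. J. Weinberger, Minimax pointwise redundancy for memoryless models over large alphabets, *IEEE Trans. Inform. Theory* 58 (2012).

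[5] P. Luosto, P. Kontkanen, K. Luosto, The normalized maximum likelihood distribution of the multinomial model class with positive maximum likelihood parameters, University of Helsinki, 2012.

[6] J. Rissanen, Fisher information and stochastic complexity, *IEEE Trans. Inform. Theory* 42 (1996).

[7] M. Chardin, Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique, *Bull. Soc. Math. France* 117 (1989).

[8] Y. Zhang, J. Kileel, Covering number of real algebraic varieties and beyond: improved bounds and applications, arXiv:2311.05116.

[9] A. Edelman, E. Kostlan, How many zeros of a random polynomial are real?, *Bull. Amer. Math. Soc.* 32 (1995).

[10] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.

[11] M. Drton, Likelihood ratio tests and singularities, *Ann. Statist.* 37 (2009).

[12] W. H. Wong, X. Shen, Probability inequalities for likelihood ratios and convergence rates of sieve MLEs, *Ann. Statist.* 23 (1995).

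[13] E. Gassiat, R. van Handel, The local geometry of finite mixtures, *Trans. Amer. Math. Soc.* 366 (2014).

[14] Y. Baraud, L. Birgé, Rho-estimators revisited: general theory and applications, *Ann. Statist.* 46 (2018).

[15] R. Agrawal, Finite-sample concentration of the multinomial in relative entropy, *IEEE Trans. Inform. Theory* 66 (2020).

[16] J.-P. Demailly, *Complex Analytic and Differential Geometry*, Institut Fourier, 2012.

[17] M. Klimek, *Pluripotential Theory*, Oxford University Press, 1991.

[18] B. Sturmfels, *Gröbner Bases and Convex Polytopes*, American Mathematical Society, 1996.

[19] A. Beretta, C. Battistin, C. de Mulatier, I. Mastromatteo, M. Marsili, The stochastic complexity of spin models: are pairwise models really simple?, *Entropy* 20 (2018).

[20] A. R. Barron, T. M. Cover, Minimum complexity density estimation, *IEEE Trans. Inform. Theory* 37 (1991).

[21] H. Robbins, Statistical methods related to the law of the iterated logarithm, *Ann. Math. Statist.* 41 (1970).
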